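# Exponential Lower Bounds for Gaussian-Sum Implementations of the Logarithmic Opinion Pool in Distributed Bayesian Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Bayesian Filtering (DBF) algorithm of Bandyopadhyay and Chung fuses the likelihoods of $N$ agents by the logarithmic opinion pool. It has an exact finite-dimensional form for Gaussian likelihoods, and Gaussian sums are suggested for the general case. We show that this extension can be exponentially expensive in the state dimension $n$. Fix $N\ge2$ and the number $K\ge2$ of Gaussian terms in the joint likelihood. For small $\delta$ and $n\ge\log(1/\delta)$, representing the pool within $L_1$ error $\delta$ takes $(\Theta(\log(1/\delta)))^{n/2}$ positively weighted Gaussians in the worst case, even with arbitrary means and covariances. The same holds if only the filter's output must be accurate. With two terms per agent and subexponentially many terms in the pool, the output error can be forced to $2-2e^{-\Omega(N)}$ in high dimension. Among continuous homogeneous pointwise means, only linear pools avoid exponential growth. Finally, the multiplicative accuracy required by the DBF robustness analysis can be unattainable on $\mathbb R^2$ by any finite Gaussian sum.

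## 1 Introduction

Sensing agents that track a target by exchanging probability density functions (pdfs) must describe each pdf with finitely many numbers. In the DBF algorithm (Bandyopadhyay and Chung, 2017), every agent estimates the Logarithmic Opinion Pool (LogOP) of the $N$ local likelihoods and raises it to the $N$th power. Their main theorem makes the $L_1$ error of this output arbitrarily small, with a time step in which the state dimension does not appear. In this paper, we study how much of that guarantee survives a finite representation.

The usual representations fall into three categories. The first is a fixed exponential family (Hlinka et al., 2012). Pooling within such a family is exact, and for Gaussians it gives the information-filter form of the DBF algorithm. The second is a set of particles, whose difficulties in high dimension are well known (Snyder et al., 2008).

The third is a Gaussian sum (Alspach and Sorenson, 1972), which Remark 2 of Bandyopadhyay and Chung (2017) suggests for communication. Its prospects appear better. Means and covariances adapt to the pdf, and products of Gaussian sums are Gaussian sums whose size does not depend on the dimension.

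Fractional powers of Gaussian sums, however, must be approximated. Existing methods take the power term by term (Julier, 2006; Battistelli et al., 2013), use sigma points (Günay et al., 2014), or use importance sampling (Ahmed, 2019). Koliander et al. (2022) survey the pooling rules. We know of no lower bound on the number of terms that these methods need.

The closest approximation results concern other problems. Li and Barron (1999) give upper bounds for mixtures, with constants that depend on the target pdf. Ma et al. (2024) find the optimal size of univariate location mixtures with fixed variance, using trigonometric moments for the lower bound. Loconte et al. (2024) prove exponential lower bounds for positively weighted probabilistic circuits under factorization constraints.

This leaves open whether the LogOP of short Gaussian sums is always close to a Gaussian sum of moderate size. We show that it is not.

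- For a fixed number of agents and of input terms, small $\delta$, and $n\ge\log(1/\delta)$, the worst-case number of terms is $(\Theta(\log(1/\delta)))^{n/2}$ (Theorem 6). For the lower bound, one likelihood has two terms and all others are Gaussian.
- If every agent has two terms and $n$ is large, the output error can be forced exponentially close in $N$ to its maximum value 2, unless the pool has $e^{\Omega_N(n)}$ terms (Theorem 7).
- On $\mathbb R^n$, with $n$ large enough relative to the numbers of input terms, the term-by-term formula has the best worst-case multiplicative error of all finite Gaussian sums. With one two-term input and the others Gaussian, $n=2$ suffices (Theorem 8).
- Every nonlinear, continuous, homogeneous pointwise mean needs exponentially many terms on some two-term inputs (Theorem 9).

All lower bounds concern Gaussian sums with positive weights. The constants in Theorem 6 are not optimized, and those in Theorems 7 and 9 come from compactness. These three theorems therefore describe scaling and do not give useful counts in low dimension.

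Our upper bound uses two known devices: cancellation of Gaussian noise by imaginary noise (Stefanski and Cook, 1995) and Maurey's sampling argument (Pisier, 1981).

Section 2 states the problem. Section 3 collects lemmas, whose proofs are in the Appendix. Section 4 proves the main results, and Section 5 concludes.

## 2 Preliminaries and Problem Statement

The state space is $\mathbb R^n$, and $\phi$ is its standard normal pdf. We write $\|\cdot\|_s$ for the Lebesgue $L_s$ norm, $D_{L_1}(f,g)=\|f-g\|_1$, and $\langle f\rangle=f/\int f$. The imaginary unit is $\mathrm i$.

A *Gaussian term* is a function $w\,\mathcal N(x;\mu,\Sigma)$ with $w>0$ and $\Sigma\succ0$. Products and positive powers of Gaussian terms are Gaussian terms. Let $\mathcal G_M$ be the set of nonempty sums of at most $M$ terms.

### 2.1 Distributed Bayesian Filtering Algorithm

Let $\mathcal L_k^i$ be the normalized likelihood of agent $i$ at time $k$, and let $\mathcal A_k$ be the doubly stochastic matrix of the network. The DBF algorithm sets $\mathcal U_1^i=\mathcal L_1^i$ and computes

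$$
\mathcal U_k^i=\Big\langle \frac{\mathcal L_k^i}{\mathcal L_{k-1}^i}\prod_j(\mathcal U_{k-1}^j)^{\mathcal A_k[i,j]}\Big\rangle,\qquad
\mathcal T_k^i=\big\langle(\mathcal U_k^i)^N\big\rangle .
$$

The output $\mathcal T_k^i$ estimates the joint likelihood $\mathcal L^C=\langle\prod_i\mathcal L^i\rangle$. The message $\mathcal U_k^i$ estimates the pool $\mathcal L^{\rm KL}=\langle(\mathcal L^C)^{1/N}\rangle$.

Our examples use centered Gaussian sums that are constant in time. They are the likelihoods of measurements $y^i=x+v^i$ with Gaussian-sum noise, evaluated at $y^i=0$. They satisfy Assumptions 2 and 3 of Bandyopadhyay and Chung (2017) for every time step. On any network allowed by their Assumption 1, $\mathcal U_k^i$ is then a LogOP whose weights tend to $1/N$, so the exact iterates converge to $\mathcal L^{\rm KL}$ and $\mathcal L^C$. The errors below are due to the representation alone.

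### 2.2 Problem Statement

For $s\in\{1,N\}$, let $M_s(n,K,\delta)$ be the least $M$ such that every pdf $\mathcal L^C\in\mathcal G_K$ on $\mathbb R^n$ admits some $\mathcal U\in\mathcal G_M$ with

$$
D_{L_1}\big(\langle\mathcal U^s\rangle,\langle(\mathcal L^C)^{s/N}\rangle\big)\le\delta. \tag{1}
$$

For $s=1$, condition (1) asks that a transmitted Gaussian sum be close to $\mathcal L^{\rm KL}$. For $s=N$, it asks only that an agent storing $\mathcal U$ as a Gaussian sum have an accurate output. We place no restriction on how $\mathcal U$ is computed. The aim is to determine $M_s$.

## 3 Logarithmic Opinion Pool and Gaussian Sums

We first convert (1) into a norm estimate.

**Lemma 1.** *If $U,P\ge0$, $s\ge1$, and $\|U\|_s=\|P\|_s=1$, then $\|U-P\|_s^s\le\|U^s-P^s\|_1\le2s\|U-P\|_s$.*

A fractional power has a complex branch point, which slows the decay of its Fourier transform.

**Lemma 2.** *For $N\ge2$, $n\ge3$ and $\kappa>0$, put*

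$$
m=\tfrac n2-1,\quad a=\sqrt{\kappa/m},\quad \tau=a\kappa,\quad h(t)=\big(1+e^{a(m-t)}\big)^{1/N}.
$$

*Let $T=|X|^2/2$ with $X\sim\phi$. There are $\kappa_0,c_0>0$, depending only on $N$, such that $\kappa_0\le\kappa\le c_0m$ implies*

$$
\mathbb E\,h(T)^N\le e^{\kappa},\qquad \big|\mathbb E\,h(T)e^{\mathrm i\tau T}\big|\ge e^{-4\kappa}.
$$

Between the branch points the power is holomorphic, and this gives the upper bound. Define $F(v)=(\sum_{j=1}^Ke^{Nv_j})^{1/N}$ for $v\in\mathbb C^K$ with $\|\operatorname{Im}v\|_\infty<\pi/(2N)$. The sum has positive real part there, and we take the principal root. Put $\omega(v)=\operatorname{Re}F(v)$ if $\|\operatorname{Im}v\|_\infty\le1/N$, and $\omega(v)=0$ otherwise. Then

$$
0\le\omega(u+v)\le F(u)e^{\|v\|_\infty}\qquad(u\in\mathbb R^K,\ v\in\mathbb C^K). \tag{2}
$$

**Lemma 3.** *Let $\ell\ge1$ and $\epsilon=e^{-2\ell}$. Let $A_1,\dots,A_K$ be real symmetric matrices of operator norm at most 1, with Frobenius norms satisfying $\|A_j\|_F^2\le C_0\ell$. Let the real and imaginary coordinates of $\zeta\in\mathbb C^n$ and $\eta\in\mathbb C^K$ be independent standard normals. Put*

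$$
W_j=\lambda(\eta_j-\zeta^TA_j\zeta),\qquad \mathscr A=\{\|W\|_\infty\le1/N\}.
$$

*There is $c=c(N,K,C_0)\in(0,1)$ such that, for $\lambda=c/\ell$, all $u\in\mathbb R^K$ and $1\le k\le2N$,*

$$
(1-\epsilon)F(u)\le\mathbb E[\omega(u+W)1_{\mathscr A}]\le\mathbb E\,\omega(u+W)\le(1+\epsilon)F(u),
$$

$$
\mathbb E\,\omega(u+W)^k\le9F(u)^k.
$$

The last two lemmas describe Gaussian sums of subexponential size. Fix $r$, let $n=rd$, and split $x$ into blocks $x_1,\dots,x_r\in\mathbb R^d$. Define $Q=(Q_1,\dots,Q_r)$ by

$$
Q_j=(d-|x_j|^2)/\sqrt{2d}.
$$

Under $\phi$, the $Q_j$ are independent, and $Q$ converges in law to a standard normal $Z\in\mathbb R^r$ as $d\to\infty$. Moreover,

$$
\mathbb E_\phi e^{bQ_j}=e^{b\sqrt{d/2}}\big(1+b\sqrt{2/d}\big)^{-d/2}\le e^{b^2/2}\qquad(b\ge0). \tag{3}
$$

An *exponential mixture* is a function $\Lambda(t)=\int e^{a\cdot t}\,\nu(da)$, where $\nu$ is a nonnegative measure on $\mathbb R^r$.

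**Lemma 4.** *Along a sequence $d\to\infty$, let $g_d$ be Gaussian sums on $\mathbb R^{rd}$ with $e^{o(d)}$ terms and bounded total mass. Suppose that $\int_{E_d}\phi\to0$ implies $\int_{E_d}g_d\to0$ for all measurable sets $E_d$. Then, along a subsequence, the image of $g_d\,dx$ under $Q$ converges weakly to $\Lambda(t)\mathcal N(t;0,I_r)\,dt$, where $\Lambda$ is a finite, smooth exponential mixture.*

**Lemma 5.** *Let $H(t)=(1+e^t)/(1+\sqrt e)$. There is an absolute constant $\beta_0<1$ such that, for all $r\ge1$, $\theta\in[\frac13,\frac12]$ and exponential mixtures $\Lambda$,*

$$
\mathbb E\Big[\Lambda(Z)\prod_{j=1}^rH(Z_j)^{1-\theta}\Big]\le\beta_0^{\,r}\big(\mathbb E\,\Lambda(Z)^{1/\theta}\big)^\theta .
$$

## 4 Distributed Bayesian Filtering with Gaussian Sums

The following theorem answers the problem in Section 2.2.

**Theorem 6.** *Fix $N,K\ge2$. There are $c,C,\delta_0>0$, depending only on $N$ and $K$, such that for $s\in\{1,N\}$, $0<\delta\le\delta_0$ and $n\ge\log(1/\delta)$,*

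$$
\Big(c\log\frac1\delta\Big)^{n/2}\le M_s(n,K,\delta)\le\Big(C\log\frac1\delta\Big)^{n/2}.
$$

*The lower bound holds for an example in which one likelihood has two centered isotropic terms and the other $N-1$ have one.*

*Proof:* Put $\ell=\log(1/\delta)\le n$. Constants depend only on $N$ and $K$, and $C$ may change from line to line.

**Step 1.** We prove the lower bound. Apply Lemma 2 with $\kappa=c_1\ell$. Choose $c_1\le1/(6N)$ and then $\delta_0$ small enough that

$$
\max(\kappa_0,2)\le\kappa\le\min(c_0,1/25)\,m.
$$

Writing $h$ for $h(|x|^2/2)$, take $\mathcal L^1=\langle\phi^{1/s}h^N\rangle$ and $\mathcal L^i=\langle\phi^{1/s}\rangle$ for $i\ge2$. Then $\mathcal L^1,\mathcal L^C\in\mathcal G_2$. The pool is proportional to $P=\phi^{1/s}h$, and $\|P\|_s\le e^\kappa$.

Suppose that $\mathcal U\in\mathcal G_M$ satisfies (1), and scale it so that $\|\mathcal U\|_s=\|P\|_s$. Put $g=\phi^{1-1/s}\mathcal U\in\mathcal G_M$ and $f=\phi h$. Hölder's inequality and Lemma 1 give

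$$
\int g\le e^\kappa,\qquad \|g-f\|_1\le\|\mathcal U-P\|_s\le\delta^{1/s}e^\kappa\le e^{-5\kappa}. \tag{4}
$$

Let $X\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_j$ with geometric mean $\bar\sigma$. In its eigenbasis,

$$
\big|\mathbb Ee^{\mathrm i\tau|X|^2/2}\big|
=\prod_j(1+\tau^2\sigma_j^2)^{-1/4}\exp\Big(-\frac{\tau^2\sigma_j\mu_j^2}{2(1+\tau^2\sigma_j^2)}\Big)
\le(1+\tau^2\bar\sigma^2)^{-n/4}, \tag{5}
$$

by convexity of $t\mapsto\log(1+e^t)$. Call a term of $g$ *thin* if $\bar\sigma\le5/\kappa$. Since $\tau^2=\kappa^3/m$, the bound (5) for any other term is at most $(1+25\kappa/m)^{-m/2}\le e^{-6\kappa}$.

Integrate $f$ and $g$ against $e^{\mathrm i\tau|x|^2/2}$. By Lemma 2 and (4), the total mass $w$ of the thin terms satisfies

$$
w\ge e^{-4\kappa}-2e^{-5\kappa}.
$$

By Markov's inequality, each thin term has at least half its mass in the ellipsoid $(x-\mu)^T\Sigma^{-1}(x-\mu)\le2n$. This ellipsoid has volume at most $(4\pi e\bar\sigma)^{n/2}\le(20\pi e/\kappa)^{n/2}$. Also $f\le(2\pi)^{-n/2}(1+e^{m})^{1/2}\le1$. Integrating $g$ over the union of the ellipsoids gives

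$$
w/2\le M(20\pi e/\kappa)^{n/2}+e^{-5\kappa}.
$$

Hence $M\ge e^{-5\kappa}(\kappa/(20\pi e))^{n/2}\ge(c\ell)^{n/2}$, because $\kappa\le n$.

**Step 2.** For the upper bound, we first separate terms that barely overlap. Write $\mathcal L^C=\sum_jG_j^N$ with Gaussian terms $G_j$. Put $P=(\mathcal L^C)^{1/N}$ and $\epsilon=\delta^2$. It suffices to find a sum $\mathcal U$ of at most $(C\ell)^{n/2}$ terms with

$$
\|\mathcal U-P\|_s\le C\epsilon\|P\|_s. \tag{6}
$$

Indeed, normalizing in $L_s$ at most doubles the relative error, so Lemma 1 gives (1) for small $\delta_0$.

Let $\langle G_j^s\rangle=\mathcal N(\mu_j,J_j^{-1})$. The Bhattacharyya distance $B_{jl}=-\log\int(\langle G_j^s\rangle\langle G_l^s\rangle)^{1/2}$ equals

$$
B_{jl}=\tfrac14(\mu_j-\mu_l)^T(J_j^{-1}+J_l^{-1})^{-1}(\mu_j-\mu_l)+\tfrac12\sum_{k=1}^n\log\cosh\vartheta_k, \tag{7}
$$

where $e^{2\vartheta_k}$ are the eigenvalues of $J_j^{-1}J_l$. Link $j$ and $l$ if $B_{jl}\le2N\ell$, and call the connected components *clusters*. An unlinked pair satisfies

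$$
\big\|\sqrt{G_jG_l}\big\|_s=e^{-B_{jl}/s}\sqrt{\|G_j\|_s\|G_l\|_s}\le\epsilon\|P\|_s.
$$

For a cluster $S$, put $P_S=(\sum_{j\in S}G_j^N)^{1/N}$. Since $\max_SP_S\le P\le\sum_SP_S$,

$$
0\le\sum_SP_S-P\le\sum_{S\ne S'}\sqrt{P_SP_{S'}}\le\sum_{j,l\text{ unlinked}}\sqrt{G_jG_l}.
$$

It is therefore enough to prove (6) for each $P_S$. From now on there is one cluster, indexed by $1,\dots,K$.

**Step 3.** We bound the geometry of the cluster. Change coordinates linearly so that $\sum_jJ_j=I$. This preserves Gaussian terms, relative $L_s$ errors and (7).

For a linked pair, $\sum_k\log\cosh\vartheta_k\le4N\ell$. The matrix $(J_j+J_l)^{-1/2}(J_l-J_j)(J_j+J_l)^{-1/2}$ has eigenvalues $\tanh\vartheta_k$. Using $J_j+J_l\preceq I$ and $\tanh^2\vartheta\le2\log\cosh\vartheta$, we obtain $\|J_j-J_l\|_F^2\le8N\ell$. Furthermore,

$$
\frac{\det(J_j+J_l)}{\det J_j}=\prod_k(1+e^{2\vartheta_k})\le\prod_k4\cosh^2\vartheta_k\le C^n.
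$$

The ratio $\det(B+J_l)/\det B$ decreases as the positive definite matrix $B$ increases. Starting from any $J_j$, add the other matrices one at a time along a spanning tree of links. This gives $1=\det I\le C^n\det J_j$. Together with the triangle inequality, we have for all $j,l$

$$
\det J_j\ge C^{-n},\qquad \|J_j-J_l\|_F^2\le C\ell. \tag{8}
$$

Choose $C_2$ so that $\Pr(\chi_n^2>C_2n)\le e^{-2Nn}\le\epsilon^N$. Let $\mathcal E$ be the union of the ellipsoids $(x-\mu_j)^TJ_j(x-\mu_j)\le C_2n$. Since $P\le\sum_jG_j$,

$$
\|P1_{\mathcal E^c}\|_s\le K\epsilon\|P\|_s. \tag{9}
$$

By (8), the eigenvalues of each $J_j$ lie in $[C^{-n},1]$. By (7), linked means are then at distance at most $C^n$. So $\mathcal E$ has diameter at most $C^n$, and each $u_j=\log(G_j/G_1)$ varies by at most $C^n$ on $\mathcal E$.

Define $\Omega=\Omega_1\times\Omega_2\subset\mathbb R^n\times\mathbb C^K$ as follows. The set $\Omega_1$ is the union of the same ellipsoids, each dilated by 2 about its center. The set $\Omega_2$ consists of the $v$ with $\|v-u(x)\|_\infty\le1$ for some $x\in\mathcal E$. The preceding bounds show that its volume satisfies $|\Omega|\le C^n$.

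**Step 4.** We construct the Gaussian sum. We have $P=G_1F(u)$, and $u_j(x)$ equals $x^TA_jx$ plus an affine function, where $A_j=(J_1-J_j)/(2s)$. By (8), Lemma 3 applies. Write $\zeta=\zeta'+\mathrm i\zeta''$, and for fixed $x$ set

$$
y=x+\sqrt\lambda\,\zeta',\qquad v=u(x)+W.
$$

Then $v=b(x)+\lambda\eta$, where

$$
b_j(x)=u_j(x)-(y-x+\mathrm i\sqrt\lambda\,\zeta'')^TA_j(y-x+\mathrm i\sqrt\lambda\,\zeta'').
$$

For fixed $y$ and $\zeta''$, the quadratic parts cancel, so $b$ is *affine* in $x$. Identify $\mathbb C^K$ with $\mathbb R^{2K}$. The conditional density of $(y,v)$ given $\zeta''$ is

$$
\pi_x(y,v\mid\zeta'')=\mathcal N(y;x,\lambda I_n)\,\mathcal N(v;b(x),\lambda^2I_{2K})\le\lambda^{-n/2-2K}.
$$

As a function of $x$, this density is a Gaussian term.

Now draw $(y,v)$ uniformly from $\Omega$, draw $\zeta''$ independently from the standard normal law, and put

$$
Y(x)=|\Omega|\,\omega(v)\,G_1(x)\,\pi_x(y,v\mid\zeta'').
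$$

Each realization of $Y$ is a Gaussian term or zero, and

$$
\mathbb EY(x)=G_1(x)\,\mathbb E\Big[\omega(u(x)+W)\,1_\Omega\big(x+\sqrt\lambda\zeta',\,u(x)+W\big)\Big].
$$

If $x\in\mathcal E$, the indicator equals 1 on $\mathscr A\cap\{|\zeta'|^2\le C_2n\}$, because $J_j\preceq I$ and $\lambda\le1$. Lemma 3 and (2) thus give $\mathbb EY\ge(1-3\epsilon)P$ on $\mathcal E$, and $0\le\mathbb EY\le(1+\epsilon)P$ everywhere. By (9),

$$
\|\mathbb EY-P\|_s\le C\epsilon\|P\|_s.
$$

Put $R=|\Omega|\lambda^{-n/2-2K}$. Lemma 3 also gives $\mathbb EY(x)^k\le9R^{k-1}P(x)^k$ for $1\le k\le2N$. Let $\mathcal U$ be the average of $M=\lceil R/\epsilon^2\rceil$ independent copies of $Y$. Rosenthal's (1970) inequality states that, for $k\ge2$,

$$
\mathbb E|\mathcal U(x)-\mathbb EY(x)|^k\le C_k\Big(M^{1-k}\,\mathbb EY(x)^k+M^{-k/2}\big(\mathbb EY(x)^2\big)^{k/2}\Big).
$$

For $k=2N$, the right side is at most $C(\epsilon P(x))^{2N}$. Jensen's inequality and integration in $x$ give $\mathbb E\|\mathcal U-\mathbb EY\|_s^s\le C\epsilon^s\|P\|_s^s$. Some realization therefore satisfies (6). Finally, $\ell\le n$ gives

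$$
M\le C^ne^{4\ell}(\ell/c)^{n/2+2K}\le(C\ell)^{n/2}.\qquad\blacksquare
$$

**Remark 1.** In Step 1, a centralized filter represents the joint likelihood exactly with two terms. The whole cost comes from representing its $N$th root, so agents that forward the parameters of the individual likelihoods avoid it. The upper bound shows that a representation of the stated size exists. It is not a recursion for the intermediate iterates.

Theorem 6 concerns small errors. The next theorem shows that accepting a large error does not remove the exponential cost.

**Theorem 7.** *There is an absolute constant $\beta<1$ with the following property. For all integers $N\ge2$ and $q\ge1$ there is $c>0$ such that, for every sufficiently large $n$ divisible by $qN$, some likelihoods $\mathcal L^1,\dots,\mathcal L^N\in\mathcal G_{2^q}$ satisfy*

$$
D_{L_1}\big(\langle\mathcal U^N\rangle,\mathcal L^C\big)\ge2-2\beta^{qN}
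$$

*for every Gaussian sum $\mathcal U$ with at most $e^{cn}$ terms.*

*Proof:* Fix $\beta\in(\beta_0,1)$ and put $r=qN$. Partition the $r$ blocks into sets $S_1,\dots,S_N$ of size $q$, and take

$$
\mathcal L^i=\Big\langle\phi^{1/N}\prod_{j\in S_i}(1+e^{Q_j})\Big\rangle.
$$

By (3), $\mathcal L^C=(1+o(1))\,\phi\prod_jH(Q_j)$, where the factor $1+o(1)$ does not depend on $x$.

If the claim fails, there is a sequence $d\to\infty$ and Gaussian sums $\mathcal U_d$ with $e^{o(d)}$ terms such that $\int\mathcal U_d^N=1$ and $\int\min(\mathcal U_d^N,\mathcal L^C)>\beta^r$. Put $k=\lfloor N/2\rfloor$, $\theta=k/N\in[\frac13,\frac12]$ and $V_d=\mathcal U_d^k\phi^{-\theta}$.

The function $\phi V_d$ is a Gaussian sum with $e^{o(d)}$ terms, and $\mathbb E_\phi V_d^{1/\theta}=1$. Hölder's inequality verifies the hypotheses of Lemma 4. Let $\Lambda$ be the resulting limit. For bounded continuous $\psi$, passing to the limit in Hölder's inequality gives

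$$
|\mathbb E\,\Lambda(Z)\psi(Z)|\le\big(\mathbb E|\psi(Z)|^{1/(1-\theta)}\big)^{1-\theta}.
$$

Thus $\mathbb E\Lambda(Z)^{1/\theta}\le1$ by duality. Since $\min(a,b)\le a^\theta b^{1-\theta}$,

$$
\beta^r<(1+o(1))\,\mathbb E_\phi\Big[V_d\prod_jH(Q_j)^{1-\theta}\Big]\longrightarrow\mathbb E\Big[\Lambda(Z)\prod_jH(Z_j)^{1-\theta}\Big].
$$

The limit is justified by uniform integrability, which follows from $\mathbb E_\phi V_d^2\le1$ and (3). Lemma 5 bounds it by $\beta_0^r<\beta^r$, a contradiction. $\blacksquare$

### 4.1 Robustness Analysis

Assumption 4 of Bandyopadhyay and Chung (2017) requires the received pdf to be within a factor $e^{\pm\varepsilon_U}$ of the intended pdf at every point. For positive $f,g$, define

$$
\mathfrak R(g,f)=\frac{\sup(g/f)}{\inf(g/f)}\in[1,\infty].
$$

This ratio does not depend on normalization, and their assumption implies $\mathfrak R\le e^{2\varepsilon_U}$.

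**Theorem 8.** *Let $\alpha_i>0$ with $\sum_i\alpha_i=1$, and let $k_i\ge1$ be integers. For Gaussian sums $p_i=\sum_{j=1}^{k_i}G_{ij}$ on $\mathbb R^n$, put $P=\prod_ip_i^{\alpha_i}$.*

*(i) The term-by-term approximation $G=\prod_i\sum_jG_{ij}^{\alpha_i}$ satisfies $\mathfrak R(G,P)\le\prod_ik_i^{1-\alpha_i}$.*

*(ii) If $n\ge1+\sum_i(k_i-1)$, there are such $p_i$ for which every finite Gaussian sum $g$ satisfies $\mathfrak R(g,P)\ge\prod_ik_i^{1-\alpha_i}$.*

*Proof:* Part (i) follows from the elementary inequalities

$$
\Big(\sum_{j\le k}z_j\Big)^\alpha\le\sum_{j\le k}z_j^\alpha\le k^{1-\alpha}\Big(\sum_{j\le k}z_j\Big)^\alpha.
$$

For (ii), choose distinct coordinates $x_0$ and $x_{ij}$, $2\le j\le k_i$. Up to normalization, take

$$
p_i=e^{-|x|^2}\Big(1+\sum_{j=2}^{k_i}e^{x_0x_{ij}}\Big).
$$

Suppose that $AP\le g\le BP$ with $0<A\le B<\infty$. Set $x_0=R$, $x_{ij}=t_{ij}/R$ and all other coordinates to zero, and let $R\to\infty$. Each term of $e^{|x|^2}g$ has the form

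$$
\exp\big(b_2R^2+b_1R+b_0+a\cdot t+o(1)\big),
$$

with coefficients independent of $t$. The term stays bounded, so it tends either to zero for all $t$ or to $e^{b_0+a\cdot t}$ for all $t$.

For each surviving term, define $a_{i1}=\alpha_i-\sum_{j\ge2}a_{ij}$. Substituting $t_{ij}=\log(z_{ij}/z_{i1})$ gives a finite sum of monomials $z^a=\prod_{i,j}z_{ij}^{a_{ij}}$, with weights $w_a>0$, such that

$$
A\le\frac{\sum_aw_az^a}{\prod_i\big(\sum_jz_{ij}\big)^{\alpha_i}}\le B\qquad\text{for all }z>0.
$$

Letting a single variable tend to zero shows that every $a_{ij}\ge0$.

Now select one index $j_i$ for each $i$. Set the selected variables to 1 and let the others tend to zero. Only the monomial $\prod_iz_{ij_i}^{\alpha_i}$ can survive, so its weight is at least $A$. There are $\prod_ik_i$ distinct monomials of this kind. Evaluating at $z=\mathbf 1$ gives $A\prod_ik_i\le B\prod_ik_i^{\alpha_i}$. $\blacksquare$

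**Remark 2.** Take $n=2$, one two-term likelihood and $N-1$ Gaussian likelihoods as in (ii). No finite Gaussian sum then represents $\mathcal L^{\rm KL}$ with $\varepsilon_U<\frac12(1-\frac1N)\log2$. The time step in Corollary 7 of Bandyopadhyay and Chung (2017) is positive only if $\varepsilon_U<\log3/(2N^{3/2}(N-1))$. For every $N\ge3$, the required accuracy is therefore out of reach. This obstruction uses the unboundedness of the state space.

### 4.2 Other Opinion Pools

One might try to keep Gaussian sums and change the pool. Call $\Psi:(0,\infty)^N\to(0,\infty)$ a *homogeneous mean* if it is continuous, $\Psi(tz)=t\Psi(z)$ for $t>0$, and $\Psi(z)\le\max_iz_i$. Its pool is $\langle\Psi(\mathcal P^1,\dots,\mathcal P^N)\rangle$. The LogOP and all weighted power means have this form. For linear $\Psi$, the numbers of terms at most add.

**Theorem 9.** *Let $\Psi$ be a homogeneous mean that is not linear. There is $c>0$ such that, for every sufficiently large $n=Nd$, the pool of the two-term pdfs $\mathcal P^i=\langle\phi\,(1+e^{Q_i})\rangle$ is at $L_1$ distance at least $c$ from every Gaussian sum with at most $e^{cn}$ terms.*

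*Proof:* The inputs share one normalizing constant, so their pool is

$$
f_d=\big\langle\phi\,\Psi(1+e^{Q_1},\dots,1+e^{Q_N})\big\rangle.
$$

By (3), its normalizing constant has a positive limit and $\mathbb E_\phi(f_d/\phi)^2$ is bounded.

If the claim fails, then $\|g_d-f_d\|_1\to0$ along a sequence of Gaussian sums with $e^{o(d)}$ terms. Lemma 4 applies to $g_d$ with $r=N$. The images of $f_d$ and $g_d$ under $Q$ have the same limit. Comparing the continuous densities of that limit, and writing $z_i=e^{t_i}$, gives a nonnegative measure $\nu$ with

$$
\Psi(\mathbf 1+z)=\int z^a\,\nu(da)\qquad\text{for all }z>0.
$$

The left side is at most $1+\max_iz_i$. Letting one $z_i\to0$ shows that $a_i\ge0$ for $\nu$-almost every $a$. Taking $z=t\mathbf 1$ with $t\to\infty$ shows likewise that $\sum_ia_i\le1$.

The right side is smooth. So $\Psi$ is smooth on $(1,\infty)^N$, and by homogeneity on $(0,\infty)^N$. With the other variables fixed at 1, the derivative

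$$
\partial_i\Psi(\mathbf 1+z)=\int a_iz_i^{a_i-1}\,\nu(da)
$$

must therefore stay bounded as $z_i\to0$. This forces $\nu\{0<a_i<1\}=0$.

Hence $\nu$ is supported on the origin and the coordinate unit vectors. Thus $\Psi$ is affine on $(1,\infty)^N$, and homogeneity makes it linear, a contradiction. $\blacksquare$

## 5 Conclusions

For Gaussian likelihoods, the DBF algorithm needs one Gaussian term in every dimension. Adding one term to one likelihood can raise this number to $(\Theta(\log(1/\delta)))^{n/2}$, for fixed $N$, small $\delta$ and $n\ge\log(1/\delta)$. No input with a fixed number of terms is worse, up to the constant in the base. A shorter time step or a better mixture-fitting method cannot remove this cost, and among homogeneous means only linear pools avoid exponential growth. The sharp rate in fixed dimension, and the dependence of the constants on $N$ and $K$, remain open.

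## Appendix A. Proof of Lemma 1

For $a,b\ge0$, we have $|a-b|^s\le|a^s-b^s|\le s|a-b|(a^{s-1}+b^{s-1})$. Integrate, and apply Hölder's inequality to the last expression. $\blacksquare$

## Appendix B. Proof of Lemma 2

The variable $T$ has density $\varrho(t)=t^me^{-t}/\Gamma(m+1)$. For $b\ge0$,

$$
\mathbb Ee^{ba(m-T)}=e^{bam}(1+ba)^{-m-1}\le e^{b^2\kappa/2}.
$$

Thus $\mathbb Eh(T)^N\le1+e^{\kappa/2}\le e^\kappa$ for large $\kappa$, and $\mathbb Eh(T)\le1+e^{\kappa/8}$.

Consider the half-strip $\operatorname{Re}t>0$, $0<\operatorname{Im}t<2\pi/a$. The only zero of $1+e^{a(m-t)}$ in it is the simple zero $m+\mathrm i\pi/a$. Cut the half-strip along $t=m+\mathrm iy/a$, $\pi\le y\le2\pi$. The function $\varrho(t)h(t)e^{\mathrm i\tau t}$ continues holomorphically to the remaining domain, and $|h(t)|\le h(\operatorname{Re}t)$ there. By Cauchy's theorem, its integral over $(0,\infty)$ is the sum of contributions from the cut, the top side and the left side.

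*The cut.* The two boundary values of $h$ differ by a factor $e^{\pm2\pi\mathrm i/N}$. Since $1+e^{-\mathrm iy}=2\cos(y/2)e^{-\mathrm iy/2}$, their difference has modulus $2\sin(\pi/N)|2\cos(y/2)|^{1/N}$, and its argument varies by at most $\pi/4$. On the cut we also have

$$
\varrho(t)=\varrho(m)e^{O(1/\kappa)},\qquad e^{\mathrm i\tau t}=e^{\mathrm i\tau m}e^{-\kappa y}.
$$

For large $\kappa$, the argument of the integrand therefore stays in an interval of length $\pi/2$. Stirling's formula gives $\varrho(m)/a\ge c\kappa^{-1/2}$. The cut contributes, in modulus, at least

$$
c\,\kappa^{-1/2}\int_\pi^{2\pi}(y-\pi)^{1/N}e^{-\kappa y}\,dy\ge c'\kappa^{-2}e^{-\pi\kappa}.
$$

*The top side, where $\sigma=\operatorname{Re}t\ge m/2$.* For $\kappa\ge4\pi^2$, the whole contour has $\operatorname{Im}t\le\sqrt m$. On this part, $|\varrho(t)|\le(1+4/m)^{m/2}\varrho(\sigma)\le e^2\varrho(\sigma)$. Its contribution is at most

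$$
e^2e^{-2\pi\kappa}(1+e^{\kappa/8})\le e^{-6\kappa}
$$

for large $\kappa$.

*The rest, where $\sigma\le m/2$.* For $m\ge100$,

$$
|\varrho(t)|\le e^{\sqrt m}\varrho(\sigma+\sqrt m)\le e^{\sqrt m}\varrho(0.6m)\le e^{\sqrt m-m/10}.
$$

Here $|h|\le2e^{\sqrt{\kappa m}}$ and $|e^{\mathrm i\tau t}|\le1$, and the contour has length at most $m$. The contribution is at most $e^{-6\kappa}$ if $c_0$ is small and $\kappa_0$ is large.

The total has modulus at least $c'\kappa^{-2}e^{-\pi\kappa}-2e^{-6\kappa}$, which exceeds $e^{-4\kappa}$ for large $\kappa_0$. $\blacksquare$

## Appendix C. Proof of Lemma 3

The map $(\zeta,\eta)\mapsto(e^{\mathrm i\varphi/2}\zeta,e^{\mathrm i\varphi}\eta)$ preserves the joint law. Hence $e^{\mathrm i\varphi}W$ has the law of $W$. Diagonalizing $A_j$ gives

$$
\mathbb E\exp\frac{\operatorname{Re}W_j}{4\lambda}=e^{1/32}\det(I-A_j^2/4)^{-1/2}\le e^{1+C_0\ell/4}.
$$

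The four variables $\pm\operatorname{Re}W_j$ and $\pm\operatorname{Im}W_j$ have the same law, and the largest is at least $|W_j|/2$. So $\mathbb E\exp(\|W\|_\infty/(8\lambda))\le e^{C_1\ell}$, with $C_1=C_1(K,C_0)$. For sufficiently small $c$, it follows that

$$
\mathbb E\big[e^{2N\|W\|_\infty}1_{\mathscr A^c}\big]\le\exp\Big(C_1\ell+2-\frac{\ell}{8cN}\Big)\le\epsilon. \tag{10}
$$

On $\mathscr A$, the function $z\mapsto F(u+zW)$ is holomorphic near the closed unit disk. Rotation invariance and the mean value property give

$$
\mathbb E[\omega(u+W)1_{\mathscr A}]=F(u)\Pr(\mathscr A).
$$

With (2) and (10), this proves the first claim. The same two inequalities give $\mathbb E\,\omega(u+W)^k\le(e^2+\epsilon)F(u)^k\le9F(u)^k$ for $1\le k\le2N$. $\blacksquare$

## Appendix D. Proof of Lemma 4

The vector $Q$ is tight under $\phi$, so the hypotheses make the image measures tight. Let $\sigma$ be a subsequential weak limit. Fix $\rho\in(0,1)$, and call a term *narrow* if its covariance has more than $\rho d$ eigenvalues below $1-\rho$.

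Consider a narrow term with mean $\mu$ and $k$ such eigenvalues. Let $\Pi$ project onto their eigenvectors. By Markov's inequality, the set

$$
\{x:|\Pi(x-\mu)|^2\le(1-\rho/2)k\}
$$

carries at least a fraction $\rho/2$ of the term's mass. Under $\phi$, the variable $|\Pi(x-\mu)|^2$ stochastically dominates $\chi_k^2$. The set therefore has $\phi$-measure at most $e^{-c_\rho d}$, for some $c_\rho>0$. The union of these sets over all narrow terms has $\phi$-measure $o(1)$. By hypothesis, the narrow terms have total mass $o(1)$.

For any other term, $\Sigma\succeq(1-\rho)\Pi_E$, where $\Pi_E$ projects onto a subspace $E$ of codimension at most $\rho d$. Inside block $j$, choose a subspace $E_j\subseteq E$ of dimension $k'+1=\lceil(1-\rho)d\rceil$. A sample from the normalized term can be written as

$$
X=Y+\sqrt{1-\rho}\,\sum_jZ^{(j)},
$$

with independent summands and $Z^{(j)}$ standard normal in $E_j$.

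Given $Y$, the space $E_j$ contains a $k'$-dimensional subspace orthogonal to the block $Y_j$. Splitting $Z^{(j)}$ along that subspace gives

$$
|X_j|^2=(1-\rho)S_j+R_j,
$$

where the $S_j$ are independent $\chi^2_{k'}$ variables, jointly independent of $(R_1,\dots,R_r)$. The law of $(S_1,\dots,S_r)$ is the same for all these terms.

The Fourier transform of the image of $g_d$ therefore equals $\varphi_d(\xi)\hat\nu_d(\xi)+o(1)$. Here $\nu_d$ is a finite nonnegative measure, and $\varphi_d$ is the characteristic function of the vector with entries $(1-\rho)(k'-S_j)/\sqrt{2d}$. By the central limit theorem, $\varphi_d(\xi)\to e^{-(1-\rho)^3|\xi|^2/2}$. Hence $\hat\sigma(\xi)e^{(1-\rho)^3|\xi|^2/2}$ is positive definite.

Letting $\rho\to0$ shows that the continuous function $\hat\sigma(\xi)e^{|\xi|^2/2}$ is positive definite. By Bochner's theorem, $\sigma=\nu'*\mathcal N(0,I_r)$ for a finite nonnegative measure $\nu'$. Its density is

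$$
\mathcal N(t;0,I_r)\int e^{a\cdot t-|a|^2/2}\,\nu'(da),
$$

which is finite and smooth. $\blacksquare$

## Appendix E. Proof of Lemma 5

First let $r=1$. We have $\mathbb EH(Z)=1$, so Hölder's inequality gives the claim with constant 1. If no smaller constant works, there are exponential mixtures $\Lambda_k$ and exponents $\theta_k\to\theta$ in $[\frac13,\frac12]$ with

$$
\mathbb E\Lambda_k^{1/\theta_k}=1,\qquad\mathbb E\,\Lambda_kH^{1-\theta_k}\to1.
$$

Put $w_k=\Lambda_k^{1/\theta_k}/H$. Then

$$
\mathbb E\big[H\,(\theta_kw_k+1-\theta_k-w_k^{\theta_k})\big]\to0.
$$

The expression in parentheses is nonnegative. It is bounded away from zero, uniformly in $\theta_k$, when $w_k$ is bounded away from 1. So $w_k\to1$ in probability. Since $\mathbb E\Lambda_k^2\le1$, it follows that $\mathbb E|\Lambda_k-H^\theta|\to0$.

Every integrable exponential mixture satisfies

$$
\big|\mathbb E\,\Lambda(Z)e^{\mathrm i\xi Z}\big|=\Big|\int e^{(a+\mathrm i\xi)^2/2}\,\nu(da)\Big|\le e^{-\xi^2/2}\,\mathbb E\Lambda(Z).
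$$

The same bound therefore holds for $H^\theta$. By Fourier inversion, $(1+e^t)^\theta$ extends to an entire function $f$. This function satisfies $f'/f=\theta e^t/(1+e^t)$, whose residue at $\mathrm i\pi$ is $\theta$. The residue of a logarithmic derivative is an integer, so we have a contradiction.

For $r>1$, the function $t'\mapsto\mathbb E[\Lambda(Z_1,t')H(Z_1)^{1-\theta}]$ is an exponential mixture in $r-1$ variables. By the case $r=1$, it is pointwise at most $\beta_0(\mathbb E\Lambda(Z_1,t')^{1/\theta})^\theta$. Induction on $r$ completes the proof. $\blacksquare$
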